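\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\xrightarrow{\mathcal L\text{-}s}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Shifted recursive sampling grids and coalescent flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

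\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
Several observers use the same rule
$\tau_{i+1}^n-\tau_i^n=(n\theta_{\tau_i^n})^{-1}$ but start a fraction
of a step apart. We determine what becomes of their offsets. The
intensity $\theta$ is a positive It\^o semimartingale with locally
bounded coefficients which has, locally uniformly, either a
nondegenerate Brownian part or upward jumps of finite variation.
The phases of finitely many grids then converge stably to the solution
of an explicit stochastic equation. For continuous $\theta$, the
limiting offset of two grids is a Wright--Fisher diffusion with clock
$[\log\theta]$, and grids with independent uniform starting points
merge according to Kingman's coalescent. L\'evy-driven intensities
with downward jumps give the $\Lambda$-Fleming--Viot flows. We deduce
the joint stable limit of non-normalized functionals on shifted grids.
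When $\theta$ is continuous with continuous nonvanishing volatility,
we also show that two merged grids stay at distances $n^{-a}$, where
the empirical distribution of $a$ is asymptotically uniform on $[1,2]$.
\end{abstract}

\section{Introduction}

Let $\theta$ be a positive adapted process, and consider the
observation times
\[
 \tau_0^n=0,\qquad \tau_{i+1}^n=\tau_i^n+\frac1{n\theta_{\tau_i^n}}.
\]
Constant $\theta$ gives a regular grid, for which the limit theory of
discretized semimartingales can be found in Jacod and Protter \cite{JP}.
Lindberg and Rootz\'en \cite{LR} used the recursion to approximate
stochastic integrals. Other classes of random grids are treated in
\cite{Fuk,HJY} and \cite[Chapter 14]{JP}. Recently Guo \cite{Guo}
proved a stable central limit theorem for the non-normalized functionals
$\sum_i f(X_{\tau_i^n}-X_{\tau_{i-1}^n})$ of an It\^o semimartingale $X$,
for c\`adl\`ag $\theta$ locally bounded away from zero. A central point
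of that work is that a jump time falls at an asymptotically uniform
position in its sampling interval.

The starting point of a grid is arbitrary. Under regular sampling this
freedom is often exploited: a statistic is computed on several shifted
grids and the results are averaged, as in Zhang, Mykland and
A\"it-Sahalia \cite{ZMA}. This relies on the fact that shifted regular
grids stay shifted. We ask whether recursive grids do. Equivalently,
a jump has a uniform position in each of several grids, and we ask
for the joint law of these positions. We have not found this question
in the literature.

The answer is governed by the quadratic variation of the intensity.
We assume that $d\theta=\theta_-\,dY$, where $Y$ is an It\^o
semimartingale with locally bounded coefficients which has, locally
uniformly, a nondegenerate Brownian part or upward jumps of finite
variation. Theorem~\ref{thm:phase} gives the functional stable limit of
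the phases of finitely many grids. If $\theta$ is continuous, the
limiting offset of two grids, measured in steps, is a Wright--Fisher
diffusion run with the clock $[\log\theta]$. Its absorption means that
the grids have merged on the scale $1/n$. Theorem~\ref{thm:clt} gives
the joint limit of the non-normalized functionals on the shifted grids.
For continuous $\theta$ it shows that the variance reduction obtained by
averaging over shifts is damped, for a jump at time $T$, by exactly
$\exp(-[\log\theta]_T)$. Theorem~\ref{thm:fine} looks below the scale
$1/n$, for continuous $\theta$ with continuous nonvanishing volatility.
Merged grids do not become identical: the logarithm of their distance
spreads uniformly between $\log n^{-2}$ and $\log n^{-1}$.

Three examples illustrate the role of the intensity. A continuous It\^o
intensity and independent uniform shifts produce Kingman's coalescent.
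A L\'evy process $Y$ with downward jumps produces a
$\Lambda$-Fleming--Viot flow, and two grids can then merge if and only
if the $\Lambda$-coalescent comes down from infinity. Finally, for a
deterministic, continuous and monotone intensity, which is admissible in
\cite{Guo}, the offsets need not converge at all.

The limits in the first two examples are known objects. Bertoin and
Le Gall \cite{BL1,BL2} constructed them, including the Brownian flow on
the circle attached to Kingman's coalescent, and Dawson and Li \cite{DL}
proved strong well-posedness of the Fleming--Viot flow equations. What
is new here is that the sampling recursion generates them. Upward
jumps of $\theta$ lead outside this class, since they do not preserve
the order of the grids. Coalescence of a recursion in a common random
environment is familiar from the Kruskal count \cite{LRV}, which takes
place on a lattice, and from the random circle maps of Norris and Turner
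\cite{NT}, whose limit is the coalescing Brownian flow. Uniform laws on
a logarithmic scale also occur in renewal theory with tail index one
\cite{Eri}.

The proof starts from an exact stochastic equation for the phase. Its
coefficient is close to a rapidly rotating sawtooth. We smooth the
sawtooth and identify the limit of the resulting oscillatory integrals,
in the spirit of Rootz\'en \cite{Roo}. The smoothing is removed with the
test functions of Yamada and Watanabe \cite{YW}, used for jump equations
in \cite{DL}. We add a concave correction to these functions to handle
upward jumps. The passage from local marks to functionals follows
\cite[Section 5.1]{JP} and \cite{Guo}.

Section~\ref{sec:main} states the theorems and describes the conditional
law of the limit. The examples are in Section~\ref{sec:examples}.
Section~\ref{sec:noise} treats the driving noises,
Section~\ref{sec:lemmas} contains the main estimates, and
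Section~\ref{sec:proofs} proves the theorems.

\section{Notation and main results}\label{sec:main}

\subsection{Model and assumptions}

The space $(\Omega,\F,(\F_t),\Pp)$ satisfies the usual conditions. It
carries a $d'$-dimensional $(\F_t)$-Brownian motion $W$ and an
$(\F_t)$-Poisson measure $p$ on $\R_+\times E$ with compensator
$q=ds\,\lambda(dz)$, where $\lambda$ is $\sigma$-finite. Let
\begin{align*}
 X_t&=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s
 +(\delta\ind_{\{\norm\delta\le1\}})\star(p-q)_t
 +(\delta\ind_{\{\norm\delta>1\}})\star p_t,\\
 Y_t&=\int_0^t\beta_s\,ds+\int_0^t\gamma_s\,dW_s
 +(\kappa\ind_{\{|\kappa|\le1\}})\star(p-q)_t
 +(\kappa\ind_{\{|\kappa|>1\}})\star p_t
\end{align*}
take values in $\R^d$ and $\R$, with $b,\delta,\beta,\gamma,\kappa$
predictable. In the following assumptions, $\rho_m\uparrow\infty$ are
stopping times, the $\Gamma_m\in L^2(\lambda)$ are deterministic, and
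inequalities involving $m$ are required for $0<s\le\rho_m$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textbf{Observed process.} The drift $b$ is locally bounded,
 $\sigma$ is adapted and c\`adl\`ag, and
 $\norm{\delta(s,z)}\wedge1\le\Gamma_m(z)$.
\item \textbf{Sampling intensity.} We have $\theta_0>0$ and
 $d\theta_t=\theta_{t-}\,dY_t$. The processes $\beta,\gamma$ are locally
 bounded, $\kappa>-1$, and $|\kappa(s,z)|\wedge1\le\Gamma_m(z)$.
\item \textbf{Upward jumps.} At each $(\omega,s)$,
 \[
  \norm{\gamma_s}\ge\frac1m\qquad\text{or}\qquad
  \int_E\bigl(\kappa(s,z)^+\wedge1\bigr)\lambda(dz)\le m.
 \]
\item \textbf{Test function.} The function $f:\R^d\to\R$ is $C^2$, with
 $f(0)=0$, $\nabla f(0)=0$ and $\norm{\nabla^2f(y)}=o(\norm y)$ as $y\to0$.
\end{enumerate}
Assumptions (i) and (iv) are those of \cite{Guo}. Assumption (iii) holds
if $\kappa\le0$, and it holds for arbitrary jumps if $\gamma$ is
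continuous and never vanishes. The processes $X$, $\sigma$ and $\theta$
may be dependent and may jump together. Gradients and $\gamma$ are row
vectors.

\subsection{Phases, statistics and stable limits}

For $x\in(0,1]$ we shorten the first step by the factor $x$:
\[
 \tau_0^n(x)=0,\qquad \tau_1^n(x)=\frac x{n\theta_0},\qquad
 \tau_{i+1}^n(x)=\tau_i^n(x)+\frac1{n\theta_{\tau_i^n(x)}}\quad(i\ge1).
\]
Let $N_t^n(x)=\max\{i:\tau_i^n(x)\le t\}$, and let
$\ell_t^n(x)\le t<r_t^n(x)$ be the grid points surrounding $t$. With
$\Theta_t=\int_0^t\theta_s\,ds$, put
\begin{equation}\label{eq:phase}
 \phi_t^n(x)=n\theta_t\bigl(r_t^n(x)-t\bigr),\qquad
 \Phi_t^n(x)=\phi_t^n(x)-N_t^n(x)+n\Theta_t.
\end{equation}
We call $\Phi^n(x)$ the \emph{phase} of the grid. It is identically $x$
if $\theta$ is constant. Modulo one, $\Phi_t^n(x)-\Phi_t^n(y)$ is the
time between the next observations of the two grids, in units of the
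current step $1/(n\theta_t)$.

\begin{lemma}\label{lem:exact}
If $\theta$ is any semimartingale which is positive and bounded away
from zero on compact intervals, and $dY=d\theta/\theta_-$, then
\begin{equation}\label{eq:exact}
 \Phi_t^n(x)=x+\int_0^t\phi_{s-}^n(x)\,dY_s.
\end{equation}
\end{lemma}

\begin{proof}
The process $A_t=n(r_t^n(x)-t)$ is adapted and of finite variation, with
$dA=-n\,dt+\theta^{-1}dN^n(x)$. Hence
$d(\theta A)=A_-\,d\theta+\theta\,dA=\phi_-^n\,dY-n\,d\Theta+dN^n(x)$.
\end{proof}

Write $\{v\}$ for the fractional part of $v$, and set
$\psi(v)=\{v\}-\frac12$. Let $(T_k)$ enumerate the atom times of $p$.
On a product extension, take a white noise $\mathcal W$ on
$\R_+\times[0,1]$, uniform variables $U_k$ on $[0,1]$, and
$d'$-dimensional Brownian motions $w_k^-,w_k^+$, all mutually independent
and independent of $\F$. We add to $\F_t$ the white noise up to $t$ and
the marks $U_k$ with $T_k\le t$. For bounded predictable $v_s(u)$ with
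$\int_0^1v_s(u)\,du=0$, define
\begin{equation}\label{eq:M}
 \int_0^t\!\!\int_0^1v_s(u)\,M(ds,du)
 =\int_0^t\!\!\int_0^1v_s(u)\norm{\gamma_s}\,\mathcal W(ds,du)
 +\sum_{T_k\le t}v_{T_k}(U_k)\,\Delta Y_{T_k}.
\end{equation}
Conditionally on $\F$, the series converges in $L^2$, and \eqref{eq:M}
is a martingale with predictable bracket
$\int_0^t\int_0^1v_s(u)^2du\,d[Y]_s$. The limit equation is
\begin{equation}\label{eq:limit}
 \Phi_t(x)=x+\tfrac12Y_t
 +\int_0^t\!\!\int_0^1\psi\bigl(\Phi_{s-}(x)-u\bigr)\,M(ds,du).
\end{equation}
The arrow $\st$ denotes stable convergence relative to $\F$; see
\cite{JP}.

\begin{theorem}\label{thm:phase}
Assume \textnormal{(ii)} and \textnormal{(iii)}. For each $x\in\R$,
equation \eqref{eq:limit} has a pathwise unique adapted c\`adl\`ag
solution. For $x_1,\dots,x_l\in(0,1]$,
\[
 \bigl(\Phi^n(x_1),\dots,\Phi^n(x_l)\bigr)\st
 \bigl(\Phi(x_1),\dots,\Phi(x_l)\bigr)
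\]
in the Skorokhod space $\mathbb D(\R_+,\R^l)$.
\end{theorem}

Next put
\[
 V_t^n(f;x)=\sum_{i=1}^{N_t^n(x)}
 f\bigl(X_{\tau_i^n(x)}-X_{\tau_{i-1}^n(x)}\bigr),\qquad
 F_t(f)=\sum_{s\le t}f(\Delta X_s).
\]
With $R_k(x)=\{\Phi_{T_k-}(x)-U_k\}$, define
\begin{equation}\label{eq:Z}
 Z_t(f;x)=\sum_{T_k\le t}
 \frac{\nabla f(\Delta X_{T_k})}{\sqrt{\theta_{T_k-}}}
 \Bigl(\sigma_{T_k-}w_k^-\bigl(1-R_k(x)\bigr)
       +\sigma_{T_k}w_k^+\bigl(R_k(x)\bigr)\Bigr).
\end{equation}

\begin{theorem}\label{thm:clt}
Under \textnormal{(i)--(iv)}, the series \eqref{eq:Z} converges
absolutely almost surely, and
\[
 \sqrt n\bigl(V_t^n(f;x)-F_t(f)\bigr)\st Z_t(f;x)
\]
jointly for finitely many pairs $(t,x)\in\R_+\times(0,1]$, and jointly
with Theorem~\ref{thm:phase}.
\end{theorem}

For $0<y<x\le1$, the limiting \emph{offset} and the \emph{merging time}
of two grids are
\[
 D_t=\Phi_t(x)-\Phi_t(y),\qquad
 \varsigma=\inf\{t:D_t\in\mathbb Z\}.
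\]

\begin{theorem}\label{thm:fine}
Assume \textnormal{(ii)} with $\kappa\equiv0$, and let $\gamma$ be
continuous and nowhere zero. Fix $0<y<x\le1$, and let $\Delta_i^n$ be
the distance from $\tau_i^n(x)$ to the set $\{\tau_j^n(y):j\ge0\}$.
For every $t>0$ and $1<a\le2$,
\[
 \frac1n\,\#\bigl\{i\le N_t^n(x):\Delta_i^n\le n^{-a}\bigr\}
 \st(2-a)\int_{\varsigma\wedge t}^t\theta_s\,ds.
\]
\end{theorem}

The last integral is the asymptotic number of observations after the
merging time, divided by $n$. Among these observations the exponent
$\log(1/\Delta_i^n)/\log n$ is therefore uniform on $[1,2]$.

\begin{remark}
For one value of $x$, the $R_k(x)$ are independent uniform variables
given $\F$, so \eqref{eq:Z} has the law found in \cite{Guo}. That
one-grid theorem requires less of $\theta$ than (ii).
Proposition~\ref{prop:baire} shows that its assumptions do not suffice
for the phases. We do not know whether (iii) can be removed.
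\end{remark}

\subsection{Conditional law of the limit}

For $v\in\R$ and $a=\{v\}$ we have
\begin{equation}\label{eq:two}
 \psi(u+v)-\psi(u)=a-\ind_{\{\{u\}\ge1-a\}},\qquad
 \int_0^1\bigl(\psi(u+v)-\psi(u)\bigr)^2du=a(1-a)\le|v|.
\end{equation}
Thus, given $\F$, the offset $D$ is a martingale with bracket
\begin{equation}\label{eq:bracket}
 \int_0^t\{D_{s-}\}\bigl(1-\{D_{s-}\}\bigr)\,d[Y]_s.
\end{equation}
When $\theta$ jumps by the factor $r=1+\Delta Y$, an offset $a\in[0,1]$
moves to $ra$ with probability $1-a$, and to $1-r(1-a)$ with probability
$a$. For example, doubling the intensity acts as $a\mapsto2a$ modulo one.

\begin{proposition}\label{prop:law}
Assume \textnormal{(ii)} with $\kappa\le0$. Let $0<y<x\le1$, $a=x-y$, and
\[
 \mathcal H_t=\exp\Bigl(-\int_0^t\norm{\gamma_s}^2ds\Bigr)
 \prod_{s\le t}\bigl(1-(\Delta Y_s)^2\bigr).
\]
Then $D$ stays in $[0,1]$, is constant after $\varsigma$, and satisfies
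$\Et[D_t(1-D_t)\mid\F]=a(1-a)\mathcal H_t$. If $\kappa\equiv0$, then
given $\F$ it is a Wright--Fisher diffusion, with generator
$\frac12v(1-v)\partial_v^2$, run with the clock $[\log\theta]_t$.
Under \textnormal{(i)} and \textnormal{(iv)}, with
$v_k=\nabla f(\Delta X_{T_k})$,
\begin{equation}\label{eq:cov}
 \Et[Z_t(f;x)Z_t(f;y)\mid\F]=\sum_{T_k\le t}
 \frac{\norm{v_k\sigma_{T_k-}}^2+\norm{v_k\sigma_{T_k}}^2}{2\theta_{T_k-}}
 \bigl(1-2a(1-a)\mathcal H_{T_k-}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
A jump with $0<r\le1$ maps $[0,1]$ into itself, so $D$ can leave
$(0,1)$ only through $0$ or $1$. Since $\psi$ is periodic, following
$\Phi(x)$ until $\varsigma$ and $\Phi(y)+D_\varsigma$ afterwards gives a
solution of \eqref{eq:limit}. By uniqueness, $D$ is absorbed. By
\eqref{eq:bracket}, $h_t=\Et[D_t(1-D_t)\mid\F]$ solves $dh=-h_-\,d[Y]$,
whence $h_t=h_0\mathcal H_t$. If $\kappa\equiv0$, then $D$ is continuous,
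$[Y]=[\log\theta]$, and \eqref{eq:bracket} is the time-changed
Wright--Fisher martingale problem. Finally, by \eqref{eq:two},
integration over $U_k$ gives $|R_k(x)-R_k(y)|$ the mean
$2D_{T_k-}(1-D_{T_k-})$. Both $R_k(x)\wedge R_k(y)$ and
$(1-R_k(x))\wedge(1-R_k(y))$ therefore have conditional mean
$\frac12-h_{T_k-}$, which gives \eqref{eq:cov}.
\end{proof}

Suppose that $\kappa\le0$ and that the statistic is averaged over the
shifts $x=1/l,2/l,\dots,1$. Summing \eqref{eq:cov} shows that the
variance contributed by a jump at $T$ is multiplied by
\[
 1-\tfrac13(1-l^{-2})\,\mathcal H_{T-}.
\]
On a regular grid this factor is close to $2/3$ for large $l$. On the
recursive grid it returns to $1$ as the quadratic variation of $Y$
accumulates, however many shifts are used.

\section{The role of the sampling intensity}\label{sec:examples}

The first two examples identify the joint motion of many grids. The
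third shows what can happen without the It\^o structure in (ii).

\subsection{A continuous intensity}

The construction of $\Phi$ and the proof of Theorem~\ref{thm:phase}
apply unchanged to random initial phases adjoined to $\F_0$.

\begin{proposition}[Kingman's coalescent]\label{prop:kingman}
Assume \textnormal{(ii)} with $\kappa\equiv0$. Let $x_1,\dots,x_l$ be
independent and uniform on $(0,1]$, independent of $\F$ and $\mathcal W$.
Let $\Pi_t$ be the partition of $\{1,\dots,l\}$ in which $i$ and $j$
share a block when $\Phi_t(x_i)-\Phi_t(x_j)\in\mathbb Z$. Given $\F$,
the process $\Pi$ is Kingman's coalescent, with each pair of blocks
merging at rate one, run with the clock $[\log\theta]_t$.
\end{proposition}

\begin{proof}
By \eqref{eq:two},
\[
 \chi(v):=\int_0^1\psi(u+v)\psi(u)\,du
 =\tfrac1{12}-\tfrac12\{v\}(1-\{v\}).
\]
Given $\F$, the processes $\xi^i=\Phi(x_i)-Y/2$ are continuous martingales
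with $d\langle\xi^i,\xi^j\rangle=\chi(\xi^i-\xi^j)\,d[\log\theta]$.
Modulo one and after the time change, they solve the martingale problem
for $\frac12\sum_{i,j}\chi(v_i-v_j)\partial_i\partial_j$ on
$(\R/\mathbb Z)^l$. Bertoin and Le Gall \cite{BL2} proved that this
problem is well posed and that, for independent uniform initial points,
the partition into equal coordinates is Kingman's coalescent; see also
\cite[Section 3.3.4]{Ber}.
\end{proof}

Kingman's coalescent comes down from infinity. Hence, as soon as
$[\log\theta]_t>0$, the number of distinct limiting grids stays bounded
in probability as $l\to\infty$.

\subsection{An intensity with downward jumps}

Let $\Lambda$ be a finite measure on $[0,1)$. In the $\Lambda$-coalescent
\cite{Pit}, each group of $j$ out of $k$ blocks merges at rate
$\lambda_{k,j}=\int z^{j-2}(1-z)^{k-j}\Lambda(dz)$. Let $C_t\le\infty$
be its number of blocks when it starts from infinitely many.

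\begin{proposition}[$\Lambda$-Fleming--Viot flows]\label{prop:lambda}
Let $\beta$ and $\gamma$ be constant, $E=(0,1)$ and $\kappa(s,z)=-z$.
Let $\Lambda$ have mass $\norm\gamma^2$ at zero and equal
$z^2\lambda(dz)$ on $(0,1)$, and suppose that it is finite. Then
$(\Phi(x)-\Phi(0))_{x\in[0,1]}$ has the finite-dimensional distributions
of the $\Lambda$-Fleming--Viot flow. For two grids with initial offset
$a\in(0,1)$,
\begin{equation}\label{eq:merge}
 \widetilde\Pp(\varsigma\le t)=\E\bigl[a^{C_t}+(1-a)^{C_t}\bigr].
\end{equation}
For $t>0$ this is positive if and only if the $\Lambda$-coalescent comes
down from infinity.
\end{proposition}

\begin{proof}
Put $D(x)=\Phi(x)-\Phi(0)$. It stays in $[0,1]$, as in
Proposition~\ref{prop:law}. The predictable rotation
$u\mapsto\{u-\Phi_{s-}(0)\}$ preserves Lebesgue measure, so it transforms
$M$ into a noise $M'$ of the same law. By \eqref{eq:two},
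\[
 D_t(x)=x-\int_0^t\!\!\int_0^1
 \bigl(\ind_{\{u\le D_{s-}(x)\}}-D_{s-}(x)\bigr)M'(ds,du).
\]
This is the defining equation of the flow, namely
\cite[equation (1.6)]{DL} without drift, which has a pathwise unique
solution. The generator of one coordinate maps $v^k$ to
$\sum_{j=2}^k\binom kj\lambda_{k,j}(v^{k-j+1}-v^k)$. The moments thus
solve the backward equations of the block-counting chain, so that
$\Et D_t^k=\E\,a^{C_t^{(k)}}$, where $C^{(k)}$ starts from $k$ blocks.
This is the usual duality \cite{BL1}. Letting $k\to\infty$ gives
$\widetilde\Pp(D_t=1)=\E\,a^{C_t}$. The same argument for $1-D$ completes
\eqref{eq:merge}.
\end{proof}

Every finite measure on $[0,1)$ arises in this way. For $\gamma=0$ and
$\lambda(dz)=z^{-1-\alpha}(1-z)^{\alpha-1}dz$, $0<\alpha<2$, we obtain
the Beta-coalescents, which come down from infinity exactly when
$\alpha>1$ \cite{Sch}. At $\alpha=1$ the intensity has infinite
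variation, and yet the limiting grids never merge.

\subsection{Failure for a continuous monotone intensity}

\begin{proposition}[Resonance]\label{prop:baire}
There is a deterministic, continuous, nonincreasing intensity with
values in $[\frac12,1]$ for which $D_1^n=\Phi_1^n(1)-\Phi_1^n(\frac12)$
has both $\frac14$ and $\frac34$ as limit points.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of continuous nonincreasing functions with
$\theta_0=1$ and $\theta_t=\frac12$ for $t\ge1$. It is complete for the
uniform distance. For $\theta\in\mathcal C$ the map
$t\mapsto t+1/(n\theta_t)$ is increasing, so the two grids interlace.
Time is thus divided into intervals of two alternating kinds, on which
$N^n(1)-N^n(\frac12)$ equals $0$ and $-1$ respectively. By
Lemma~\ref{lem:exact}, $D^n/\theta$ is constant on each interval of the
first kind, and $(1-D^n)/\theta$ on each interval of the second kind.
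Hence $D_1^n=\frac14$ if $\theta$ decreases only on intervals of the
first kind, and $D_1^n=\frac34$ if it decreases only on those of the
second kind.

Fix $\theta\in\mathcal C$, a large $n$, and one of the two kinds. We
construct $\theta'$ together with its own grids, which is possible
because the end $r$ of each interval is known at its beginning. On an
interval of the chosen kind let $\theta'$ move linearly to
$\theta_{r+2/n}$, and elsewhere keep it constant. Steps have length at
most $2/n$. Therefore $\theta'\in\mathcal C$, and $\theta'\to\theta$
uniformly as $n\to\infty$.

For fixed $n$ the grid points depend continuously on $\theta$. So does
$D_1^n$, since the jumps of $\phi^n$ and $N^n$ cancel in
\eqref{eq:phase}. The sets $\bigcup_{n\ge m}\{|D_1^n-c|<1/m\}$, for
$m\ge1$ and $c\in\{\frac14,\frac34\}$, are therefore open and dense in
$\mathcal C$. By Baire's theorem they have a common point.
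\end{proof}

Here $[Y]=0$. A singular drift can concentrate on one part of the
sampling cycle, which the absolutely continuous drift in (ii) cannot do.

\section{Joint stable convergence of the driving noises}\label{sec:noise}

\subsection{Localization and averaging}

All our assertions are local. We localize $X$ as in
\cite[Lemma 4.4.9]{JP}. For the intensity, we clip $\theta_0$, delete the
jumps of $Y$ that are large or close to $-1$, and stop $Y$ at a
localizing time or when $\theta$ leaves a large compact subset of
$(0,\infty)$. This preserves (iii). The grids, the statistics and
equation \eqref{eq:limit} are unchanged before a stopping time which
tends to infinity with the localization level. We may therefore assume,
for a constant $K\ge1$ and a deterministic $\Gamma$, that
\begin{gather}
 \norm b+\norm\sigma+\norm X+|\beta|+\norm\gamma\le K,\qquad
 K^{-1}\le\theta\le K,\notag\\
 \norm\delta\vee|\kappa|\le\Gamma\le K,\qquad
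 \int_E\Gamma^2d\lambda\le K,\label{eq:bounded}
\end{gather}
and that at each $(\omega,s)$
\begin{equation}\label{eq:alt}
 \norm{\gamma_s}\ge K^{-1}\qquad\text{or}\qquad
 \int_E\kappa(s,z)^+\lambda(dz)\le K.
\end{equation}
We compensate all jumps and keep the names $b,\beta$ for the new bounded
drifts. All steps are at most $K/n$, all but the first are at least
$1/(Kn)$, and $0<\phi^n\le K^2$. The series in \eqref{eq:M} is now the
compensated integral of $v\kappa$ against the marked Poisson measure,
whose compensator is $ds\,\lambda(dz)\,du$. Constants $C$ may depend on
$K$ and on the horizon $H$, but never on $n$.

For every continuous function $g$, almost surely,
\begin{equation}\label{eq:occ}
 \int_0^tg(\phi_s^n(x))\,ds\longrightarrow t\int_0^1g(u)\,du.
\end{equation}
Indeed, after the first step $\phi_s^n$ is the product of
$\theta_s/\theta_{\ell_s^n}$ and $(r_s^n-s)/(r_s^n-\ell_s^n)$. The first
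factor tends to one at continuity points of $\theta$. The second runs
linearly from one to zero on each step.

\begin{lemma}\label{lem:avg}
Let $\xi^n$ be measurable processes with values in a fixed Euclidean
space, such that $\norm{\xi_0^n}\le C$ and
$\E\norm{\xi_t^n-\xi_s^n}^2\le C|t-s|$ on $[0,H]$. Let $t\le H$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Suppose that $\xi^n$ and $h^n$ are complex and uniformly bounded,
and that $\int_0^sh_v^n\,dv\to0$ in probability for each $s$. Then
$\E|\int_0^t\alpha_s\xi_s^nh_s^n\,ds|\to0$ for all
$\alpha\in L^1(\Pp\otimes ds)$.
\item Let $G(\omega,s,y,u)$ be bounded, measurable, $1$-periodic in $u$,
and Lipschitz in $(y,u)$ uniformly in $(\omega,s)$. Then
\[
 \E\Bigl|\int_0^t\Bigl(G(s,\xi_s^n,n\Theta_s)
 -\int_0^1G(s,\xi_s^n,u)\,du\Bigr)ds\Bigr|\longrightarrow0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Approximate $\alpha$ in $L^1$ by a bounded process which is constant
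on the cells of a deterministic partition. Refine the partition and
freeze $\xi^n$ on each cell. Both errors are small uniformly in $n$, and
the remaining finite sum tends to zero.

(b) If $\varphi$ is continuous, $1$-periodic and of mean zero, then
$|\int_0^s\varphi(n\Theta_v)\theta_v\,dv|\le\norm\varphi_\infty/n$. Part
(a) with $\alpha=1/\theta$ and $\xi^n=1$ gives
\begin{equation}\label{eq:RL}
 \int_0^s\varphi(n\Theta_v)\,dv\longrightarrow0\quad\text{in }L^1.
\end{equation}
A second application of (a) proves (b) for products
$\alpha_s\,g(y)\varphi(u)$, with $\alpha$ bounded, $g$ bounded and
Lipschitz, and $\varphi$ continuous and periodic. By a partition of
unity, a general $G$ is a uniform limit on $\{\norm y\le R\}$ of finite
sums of such products, the sums being bounded by $\sup|G|$. It remains
to note that $\Pp(\norm{\xi_s^n}>R)\le C/R^2$.
\end{proof}

\subsection{The joint noise limit}

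Let $e_{2k-1}(u)=\sqrt2\cos2\pi ku$ and $e_{2k}(u)=\sqrt2\sin2\pi ku$,
$k\ge1$. Write $\gamma=\norm\gamma\,\hat\gamma$ with $\hat\gamma$ a
predictable unit vector, and put
\[
 B_t^{n,j}=\int_0^te_j(n\Theta_s)\hat\gamma_s\,dW_s,\qquad
 B_t^j=\int_0^t\!\!\int_0^1e_j(u)\,\mathcal W(ds,du).
\]
The $B^j$ are independent Brownian motions. For $0\le v\le K$ let
\[
 w_s^{n,-}(v)=\sqrt n\,(W_s-W_{(s-v/n)^+}),\qquad
 w_s^{n,+}(v)=\sqrt n\,(W_{s+v/n}-W_s).
\]
None of these objects refers to a particular grid. This is why the next
lemma serves all grids at once.

\begin{lemma}\label{lem:noise}
Let $\lambda(A)<\infty$, and let $S_1<S_2<\cdots$ be the jump times, if
any, of $N_t^A=p((0,t]\times A)$. The family
\[
 (B^{n,j})_{j\ge1},\qquad
 \bigl(\{n\Theta_{S_k}\},w_{S_k}^{n,-},w_{S_k}^{n,+}\bigr)_{k\ge1}
\]
converges stably, in the product topology, to $(B^j)_{j\ge1}$ together
with the marks $(U,w^-,w^+)$ of these atoms.
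\end{lemma}

\begin{proof}
Each coordinate is tight, because $B^{n,j}$ has a bounded integrand and
$N^A$ is independent of $W$. We identify the limit of the coordinates
with $j,k\le J$.

\emph{Step 1: test functionals.} Take deterministic compactly supported
step functions $c_j$ on $\R_+$, and row-valued step functions $c_k'$ on
$[0,K]$. Take continuous $1$-periodic functions $\varphi_k$ of mean one,
and bounded continuous functionals $\chi_k$ of Wiener mean one. Define
the predictable processes
\begin{align*}
 g_s^n&=\sum_{j\le J}c_j(s)e_j(n\Theta_s)\hat\gamma_s
 +\sum_{k\le J}\sqrt n\,c_k'\bigl(n(s-S_k)\bigr)
   \ind_{\{S_k<s\le S_k+K/n\}},\\
 h_k^n(s)&=\varphi_k(n\Theta_s)\chi_k(w_s^{n,-})-1.
\end{align*}
The integrals $I_t^n=\int_0^t\norm{g_s^n}^2ds$ are bounded by a constant.
The windows $(S_k,S_k+K/n]$ are eventually disjoint, and the cross terms
between the two sums contribute $O(n^{-1/2})$. By orthonormality of the
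$e_j$ and \eqref{eq:RL}, $I_\infty^n$ tends in probability to
$I=\sum_j\int c_j^2+\sum_k\int\norm{c_k'}^2$.

We also have $\int_0^th_k^n(s)\,ds\to0$ in probability. By \eqref{eq:RL}
it is enough to consider $\varphi_k(n\Theta_s)(\chi_k(w_s^{n,-})-1)$.
Since $\theta$ has left limits, $n\Theta_s$ can be replaced here by
$n\Theta_{s-K/n}+K\theta_{s-K/n}$. For $s\ge K/n$ the new integrand is
bounded, $\F_s$-measurable and centered given $\F_{s-K/n}$. Its integral
thus has second moment $O(1/n)$.

\emph{Step 2: testing against $\F$.} The process
\[
 Q_t^n=\exp\Bigl(\mathrm i\int_0^tg_s^n\,dW_s+\tfrac12I_t^n\Bigr)
 \prod_{k\le J:\,S_k\le t}\bigl(1+h_k^n(S_k)\bigr)
\]
is uniformly bounded and satisfies
\[
 dQ_s^n=Q_{s-}^n\Bigl(\mathrm i\,g_s^n\,dW_s
 +\sum_{k\le J}\ind_{\{N_{s-}^A=k-1\}}h_k^n(s)\,dN_s^A\Bigr).
\]
A given time lies in a window with probability $O(1/n)$. Hence
$\E\norm{g_s^n}^2\le C$, and $\E|Q_t^n-Q_s^n|^2\le C|t-s|$ on $[0,H]$.

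Let $\Xi$ be bounded and $\F$-measurable, and $\Xi_s=\E[\Xi\mid\F_s]$.
Write $d\langle\Xi,W\rangle_s=m_s\,ds$, where $\E\int\norm{m_s}^2ds<\infty$.
As in \cite[Lemma 4.1]{Guo}, the Radon--Nikodym theorem on the
predictable sigma-field gives a bounded $\mu$ such that
$\E\int_0^Hv_s\Xi_s\,dN_s^A=\E\int_0^Hv_s\mu_s\,ds$ for all bounded
predictable $v$. Therefore
\[
 \E[\Xi Q_H^n]-\E\Xi=\E\int_0^HQ_s^n\Bigl(\mathrm i\,g_s^nm_s
 +\sum_{k\le J}\ind_{\{N_s^A=k-1\}}h_k^n(s)\mu_s\Bigr)ds.
\]
By Cauchy--Schwarz, the window part of $g^n$ contributes at most
$C(\E\int_{\text{windows}}\norm{m_s}^2ds)^{1/2}\to0$. All other terms
tend to zero by Lemma~\ref{lem:avg}(a).

As $H\to\infty$, $\Pp(Q_H^n\ne Q_\infty^n)\to0$ uniformly in $n$. We
conclude that
\[
 \E\Bigl[\Xi\,e^{\mathrm i\int_0^\infty g^ndW}
 \prod_{k\le J}\varphi_k(n\Theta_{S_k})\chi_k(w_{S_k}^{n,-})\Bigr]
 \longrightarrow e^{-I/2}\,\E\Xi.
\]
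Here $\int g^ndW=\sum_j\int c_j\,dB^{n,j}+\sum_k\int c_k'\,dw_{S_k}^{n,+}$.
Functions of mean one span all bounded continuous functions, so these
tests determine the asserted limit.
\end{proof}

\section{Some key lemmas}\label{sec:lemmas}

The first two lemmas allow us to replace the sawtooth $\psi$ by a
trigonometric polynomial. The third concerns the increments of $X$.

\subsection{A test function for the distance between two solutions}

Call $h\in C^2(\R)$ \emph{regular} if $h'$ and $h''$ are bounded and
$h''$ is Lipschitz. Put $\mathcal Rh(y,w)=h(y+w)-h(y)-wh'(y)$ and
\[
 \mathcal L_sh(y,v)=\beta_svh'(y)+\tfrac12\norm{\gamma_s}^2v^2h''(y)
 +\int_E\mathcal Rh\bigl(y,v\kappa(s,z)\bigr)\lambda(dz).
\]
This is the drift of $h(\int v\,dY)$. For regular $h$ and bounded $v$, it
is bounded and Lipschitz in $(y,v)$, uniformly in $(\omega,s)$. By
\eqref{eq:two}, with $a=\{y\}$,
\[
 \mathcal A_sh(y):=\int_0^1\mathcal L_sh\bigl(y,\psi(u+y)-\psi(u)\bigr)du
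 =(1-a)\mathcal L_sh(y,a)+a\,\mathcal L_sh(y,a-1).
\]
The terms containing $\beta$ cancel in $\mathcal A_sh$.

\begin{lemma}\label{lem:lyap}
There are a constant $C$ and regular functions $h_\eps$, $0<\eps<1$,
such that
\[
 h_\eps(0)=0,\qquad h_\eps(y)\ge\tfrac12|y|-\eps,\qquad
 \mathcal A_sh_\eps(y)\le C|y|+o(1),
\]
where $o(1)$ tends to zero as $\eps\to0$, uniformly in $(\omega,s,y)$.
\end{lemma}

\begin{proof}
All functions below are even. Then $\mathcal A_sh$ is even and vanishes
at zero, so we consider $y>0$. Since $1/y$ is not integrable at zero,
there is a regular convex $g$ with
\[
 |y|-\eps\le g(y)\le|y|,\qquad g(0)=0,\qquad |g'|\le1,\qquad
 g''(y)\le\eps/|y|.
\]
Always $\mathcal Rg(y,w)\le2|w|$. For $w\ge-y$,
\begin{equation}\label{eq:rem}
 \mathcal Rg(y,w)\le\eps w^2\int_0^1\frac{1-u}{y+uw}\,du
 \le\frac{\eps w^2}y.
\end{equation}
For $0<y<1$ we have
\[
 \mathcal A_sg(y)=\tfrac12\norm{\gamma_s}^2y(1-y)g''(y)
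 +\int_E\bigl[(1-y)\mathcal Rg(y,y\kappa)
              +y\,\mathcal Rg(y,(y-1)\kappa)\bigr]d\lambda.
\]
The bound \eqref{eq:rem} applies to the first remainder because
$\kappa>-1$, and to the second one if $\kappa\le y$. Set
$k(y)=\int_E\Gamma^3(\Gamma+y)^{-2}d\lambda$. Then
\begin{equation}\label{eq:Ag}
 \mathcal A_sg(y)\le C\eps+2y\int_E\kappa\ind_{\{\kappa>y\}}d\lambda
 \le C\eps+2y\min\Bigl(\int_E\kappa^+d\lambda,\ 4k(y)\Bigr).
\end{equation}

The last term comes from jumps across zero. We offset it with the
Brownian part. The function $k$ is nonincreasing and Lipschitz on
$[\eps,\infty)$, and $\int_0^\infty k=\int\Gamma^2d\lambda<\infty$. In
particular $yk(y)\to0$ as $y\to0$. Choose $y_0\le\frac12$ with
$32K^2\int_0^{2y_0}k\le\frac12$, and an even Lipschitz cutoff $\chi$ with
$\ind_{[-y_0,y_0]}\le\chi\le\ind_{[-2y_0,2y_0]}$. Define $G$ by
\[
 G(0)=G'(0)=0,\qquad G''(y)=32K^2k(|y|\vee\eps)\chi(y),
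\]
and put $h_\eps=g-G$. Since $|G'|\le\frac12$, the lower bound on $h_\eps$
holds. Convexity gives $\mathcal A_sG\ge0$. If $\norm{\gamma_s}\ge1/K$
and $0<y\le y_0$, it gives more precisely
\[
 \mathcal A_sG(y)\ge\tfrac12\norm{\gamma_s}^2y(1-y)G''(y)
 \ge8yk(y\vee\eps).
\]
By \eqref{eq:Ag}, either alternative in \eqref{eq:alt} yields
\[
 \mathcal A_sh_\eps(y)\le C\eps+2Ky+8\sup_{0<v\le\eps}vk(v)
 \qquad(0<y\le y_0).
\]
For $y>y_0$ we have $g''(y)\le1/y_0$ and $\mathcal Rg(y,w)\le3w^2/y_0$
for all $w$. Hence $\mathcal A_sh_\eps(y)\le\mathcal A_sg(y)\le Cy$, with
$C$ independent of $\eps$.
\end{proof}

\subsection{Smoothing the sawtooth}

Let $\psi_m$ be the Fej\'er mean of $\psi$ of degree $m$. It has mean
zero, $|\psi_m|\le\frac12$, and
$\epsilon_m=\norm{\psi-\psi_m}_{L^2[0,1]}\to0$. Fix $x$. Let $\Phi^{[m]}$
solve \eqref{eq:limit} with $\psi_m$ in place of $\psi$, and let
\[
 \Phi_t^{n,m}=x+\tfrac12Y_t
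 +\int_0^t\psi_m(\Phi_{s-}^{n,m}-n\Theta_s)\,dY_s.
\]
Both equations have Lipschitz coefficients and hence unique solutions.

\begin{lemma}\label{lem:smooth}
Equation \eqref{eq:limit} has a pathwise unique solution $\Phi$, and
\[
 \lim_m\Et\sup_{t\le H}|\Phi_t-\Phi_t^{[m]}|^2=0,\qquad
 \lim_m\limsup_n\E\sup_{t\le H}|\Phi_t^n-\Phi_t^{n,m}|^2=0.
\]
\end{lemma}

\begin{proof}
We begin with the second limit. By Lemma~\ref{lem:exact},
$\xi=\Phi^n-\Phi^{n,m}$ equals $\int v_-\,dY$, where
$v_s=\phi_s^n-\frac12-\psi_m(\Phi_s^{n,m}-n\Theta_s)$. Since
$\phi^n-(\Phi^n-n\Theta)$ is an integer,
\[
 v_s=\bigl[\phi_s^n-\tfrac12-\psi_m(\phi_s^n)\bigr]
 +\bigl[\psi_m(\Phi_s^n-n\Theta_s)-\psi_m(\Phi_s^{n,m}-n\Theta_s)\bigr].
\]
Let $L_s(y,v)$ be a random function which, for $|v|\le K^2+1$, is
uniformly bounded and Lipschitz in $(y,v)$ with constant $C_L$. We claim
that
\begin{equation}\label{eq:avgL}
 \limsup_n\Bigl|\E\int_0^t\Bigl(L_s(\xi_s,v_s)
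 -\int_0^1L_s\bigl(\xi_s,\psi(u+\xi_s)-\psi(u)\bigr)du\Bigr)ds\Bigr|
 \le3tC_L\epsilon_m.
\end{equation}
By \eqref{eq:occ}, removing the first bracket from $v_s$ costs at most
$tC_L\epsilon_m$ in the limit. Lemma~\ref{lem:avg}(b), applied to the pair
$(\Phi^n,\Phi^{n,m})$, then replaces $n\Theta_s$ by an integration over
$u$. Replacing both copies of $\psi_m$ by $\psi$ costs at most
$2tC_L\epsilon_m$. This proves \eqref{eq:avgL}.

It\^o's formula gives
$\E h_\eps(\xi_t)=\E\int_0^t\mathcal L_sh_\eps(\xi_s,v_s)\,ds$. The
function $e(t)=\limsup_m\limsup_n\E|\xi_t|$ is bounded on $[0,H]$. By
\eqref{eq:avgL}, Lemma~\ref{lem:lyap} and the reverse Fatou lemma,
\[
 \tfrac12e(t)-\eps\le C\int_0^te(s)\,ds+t\cdot o(1).
\]
Let $\eps\to0$. Gronwall's lemma gives $e=0$. Next take $L_s(y,v)=v^2$ in
\eqref{eq:avgL} and use \eqref{eq:two}. This yields
$\lim_m\limsup_n\E\int_0^Hv_s^2\,ds=0$, and Doob's inequality proves the
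second limit.

On the extension let $\xi=\Phi^{[m]}-\Phi^{[m']}$. Now It\^o's formula
already contains the integration over $u$:
\[
 \Et h_\eps(\xi_t)=\Et\int_0^t\!\!\int_0^1\mathcal L_sh_\eps\bigl(\xi_s,
 \psi_m(\Phi_s^{[m]}-u)-\psi_{m'}(\Phi_s^{[m']}-u)\bigr)du\,ds.
\]
The right side differs from $\Et\int_0^t\mathcal A_sh_\eps(\xi_s)\,ds$ by
at most $C_\eps(\epsilon_m+\epsilon_{m'})$. The preceding argument, with
$m,m'\to\infty$, shows that $(\Phi^{[m]})$ is Cauchy in the stated norm.
Its limit solves \eqref{eq:limit}, because by \eqref{eq:two}
\[
 \norm{\psi_m(y'-\cdot)-\psi(y-\cdot)}_{L^2[0,1]}
 \le\epsilon_m+|y-y'|^{1/2}.
\]
Applied to the difference of two solutions of \eqref{eq:limit}, the
argument has no smoothing error and proves uniqueness.
\end{proof}

\subsection{Local increments and the small-function remainder}

The next estimates are versions of \cite[Lemmas 5.1 and 5.2]{Guo}. We
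include proofs, since we need them for the shifted grids.

\begin{lemma}\label{lem:X}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $S$ is one of the times $S_k$ of Lemma~\ref{lem:noise}, then
\begin{gather*}
 \sup_{0\le v\le K}\norm{\sqrt n(X_{S+v/n}-X_S)-\sigma_Sw_S^{n,+}(v)},\\
 \sup_{0<v\le K}\norm{\sqrt n(X_{S-}-X_{(S-v/n)^+})-\sigma_{S-}w_S^{n,-}(v)}
\end{gather*}
tend to zero in probability.
\item If $g\in C^2$, $g(0)=0$, $\nabla g(0)=0$ and
$\norm{\nabla^2g(y)}\le a\norm y$ for all $y$, then
$\sqrt n\,\E|V_t^n(g;x)-F_t(g)|\le Ca$ for $t\le H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T$ be a finite stopping time, possibly depending on $n$.
Consider the increments of $X$ on $[T,T+K/n]$, multiplied by $\sqrt n$.
For fixed $\eps$, the drift and the compensator of the jumps with
$\Gamma>\eps$ contribute $O(n^{-1/2})$, and such a jump occurs with
probability $O(1/n)$. By Doob's inequality, the supremum of the other
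compensated jumps has second moment at most
$C\int\Gamma^2\ind_{\{\Gamma\le\eps\}}d\lambda$. The error from freezing
$\sigma$ at $T$ has second moment at most
$C\,\E\sup_{T\le s<T+K/n}\norm{\sigma_s-\sigma_T}^2$.

The choice $T=S$ proves the first assertion. The choice $T=s-K/n$ proves
the second with a deterministic $s>0$ in place of $S$. Let $\varrho_s^n$
be that second supremum, truncated at one. It is predictable in $s$, so
$\E\sum_{S_k\le H}\varrho_{S_k}^n=\lambda(A)\int_0^H\E\varrho_s^n\,ds\to0$.

(b) Put $J(y,z)=g(y+z)-g(y)-g(z)-\nabla g(y)z$. Then
$|J(y,z)|\le Ca\norm y\norm z^2$, as one sees by expanding $g(y+z)$
around $y$ if $\norm z\le\norm y$, and around $z$ otherwise. On a step
$(\tau,\tau']$ let $\xi_s=X_s-X_\tau$, so that
$\E\sup\norm{\xi_s}^2\le C/n$. By It\^o's formula, with sums and
integrals over this step,
\[
 g(\xi_{\tau'})-\sum g(\Delta X_s)=\int\nabla g(\xi_{s-})\,dX_s
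 +\frac12\int\operatorname{tr}\bigl(\sigma_s^\top\nabla^2g(\xi_s)\sigma_s\bigr)ds
 +\sum J(\xi_{s-},\Delta X_s).
\]
Each term on the right has $L^1$ norm at most $Can^{-3/2}$. For the
martingale part $M'$ of the first term, use
$\norm{\nabla g(y)}\le a\norm y^2$ and
$\E|M'|\le3\E\langle M'\rangle^{1/2}$. For the last term, use the
compensator. There are at most $Cn$ steps, and the incomplete last step
contributes at most $Ca/n$ to $\E|F_t(g)|$.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

We work under \eqref{eq:bounded} and \eqref{eq:alt}. We repeatedly use
that stable convergence passes through an approximation whose error
tends to zero in probability, both for the limit and asymptotically
in $n$.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Existence and uniqueness are part of Lemma~\ref{lem:smooth}. All
convergences below hold jointly with the marks of Lemma~\ref{lem:noise}
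for any fixed set $A=\{\Gamma>\eps\}$.

\emph{Step 1: the drivers.} Put
\[
 Y_t^{n,j}=\int_0^te_j(n\Theta_s)\,dY_s,\qquad
 Y_t^j=\int_0^t\!\!\int_0^1e_j(u)\,M(ds,du).
\]
Let $A_r=\{\Gamma>1/r\}$, with atom times $S_k$. Let $\gamma^r$ be bounded
elementary predictable processes converging to $\norm\gamma$ in
$L^2(\Pp\otimes ds)$ on $[0,H]$. Consider
\[
 Y_t^{n,j,r}=\int_0^t\gamma_s^r\,dB_s^{n,j}
 +\sum_{S_k\le t}\Delta Y_{S_k}e_j(n\Theta_{S_k}).
\]
For fixed $r$ and fixed values of $\gamma^r$, $S_k$ and $\Delta Y_{S_k}$,
this is a continuous function, for the uniform norm, of the variables in
Lemma~\ref{lem:noise}. It therefore converges stably to the same
expression in $B^j$ and the uniform marks. The latter tends to $Y^j$ as
$r\to\infty$.

The difference $Y^{n,j}-Y^{n,j,r}$ has two parts. One is a martingale
whose $L^2$ norm tends to zero as $r\to\infty$, uniformly in $n$. The
other is $\int_0^te_j(n\Theta_s)(\beta_s-\int_{A_r}\kappa\,d\lambda)\,ds$.
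For fixed $r$ this is equi-Lipschitz in $t$ and tends to zero by
Lemma~\ref{lem:avg}, hence uniformly on $[0,H]$ in probability. Thus
\[
 (Y,Y^{n,1},\dots,Y^{n,2m})\st(Y,Y^1,\dots,Y^{2m})
 \quad\text{in }\mathbb D(\R_+,\R^{2m+1}).
\]

\emph{Step 2: the smoothed equations.} We can write
$\psi_m(y-u)=\sum_{j\le2m}a_j(y)e_j(u)$ with smooth periodic $a_j$. Hence
\[
 \Phi^{n,m}=x+\tfrac12Y+\sum_{j\le2m}\int a_j(\Phi_-^{n,m})\,dY^{n,j},
\]
and $\Phi^{[m]}$ solves the same equation with drivers $Y^j$. By Doob's
inequality and Gronwall's lemma, the continuous-time Euler scheme of mesh
$1/r$ has mean-square uniform error at most $C_m/r$, for all $n$ and in
the limit. The scheme is a continuous function of the drivers at every
path with no jump at a multiple of $1/r$. Step~1 therefore gives
$\Phi^{n,m}\st\Phi^{[m]}$, jointly for finitely many initial values.
Lemma~\ref{lem:smooth} lets us send $m\to\infty$.
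\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Step 1: the position of a jump.} Let $S$ be one of the atom times
$S_k$ of a set $A=\{\Gamma>\eps\}$. By compensation,
\[
 \E\sum_{S_k\le H}|\Phi_{S_k-}^n-\Phi_{(S_k-h)^+}^n|
 =\lambda(A)\int_0^H\E|\Phi_s^n-\Phi_{(s-h)^+}^n|\,ds\le C\sqrt h,
\]
and the same bound holds for $\Phi$. Almost surely $\Phi$ is continuous
at $(S-h)^+$. Thus $\Phi_{S-}^n(x)\to\Phi_{S-}(x)$ can be added to the
joint stable convergence just proved.

Now $\phi_{S-}^n(x)$ lies in $[0,1+o(1)]$ and is congruent modulo one to
$\Phi_{S-}^n(x)-n\Theta_S$. If $U$ is the mark of $S$, then
$R=\{\Phi_{S-}(x)-U\}$ is uniform, and hence almost surely nonzero. It
follows that $\phi_{S-}^n(x)\to R$ jointly with the other variables. For
the step $(\ell,r]$ containing $S$ we have
$n(r-S)=\phi_{S-}^n(x)/\theta_{S-}$ and $n(r-\ell)\to1/\theta_{S-}$. By
Lemma~\ref{lem:X}(a),
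\begin{equation}\label{eq:local}
 \sqrt n\,(X_r-X_\ell-\Delta X_S)\st
 \sigma_{S-}w^-\Bigl(\frac{1-R}{\theta_{S-}}\Bigr)
 +\sigma_Sw^+\Bigl(\frac R{\theta_{S-}}\Bigr),
\end{equation}
jointly over atoms and grids. Brownian scaling, conditionally on $\F$,
turns the right side into the expression in \eqref{eq:Z}.

\emph{Step 2: functions vanishing near zero.} Suppose that $f(y)=0$ for
$\norm y\le3\eps$. Outside the atoms of $A$ the jumps of $X$ are at most
$\eps$. Almost surely, for large $n$, steps without such an atom
therefore contribute nothing to $V_t^n$, and the atoms in $[0,t]$ lie in
distinct completed steps. The assertion follows from \eqref{eq:local}
and a first-order expansion of $f$ at each $\Delta X_S$.

\emph{Step 3: removal of the cutoff.} Let $\chi$ be smooth, compactly
supported and equal to one near zero, and put
$g_\eps=f\chi(\cdot/\eps)$. By (iv),
$\norm{\nabla^2g_\eps(y)}\le a_\eps\norm y$ for all $y$, where
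$a_\eps\to0$. The expected sum of the absolute values of the terms of
$Z_t(g_\eps;x)$ is at most
$Ca_\eps\E\sum_{s\le t}\norm{\Delta X_s}^2\le Ca_\eps$. This proves
absolute convergence of \eqref{eq:Z}. Together with
Lemma~\ref{lem:X}(b), it allows us to apply Step~2 to $f-g_\eps$ and let
$\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
\emph{Step 1: pairing the grid points.} For an integer $j$ and
$i\ge1\vee(1-j)$, set
\[
 d_i=n\bigl(\tau_i^n(x)-\tau_{i+j}^n(y)\bigr),\qquad v_i=nd_i,\qquad
 s_i=\tau_i^n(x)\wedge\tau_{i+j}^n(y).
\]
We consider only indices with $s_i\le t$, of which there are at most
$Cn$. Since $\phi^n=1$ at positive grid points, \eqref{eq:phase} gives
\[
 n\bigl(\Theta_{\tau_i^n(x)}-\Theta_{\tau_{i+j}^n(y)}\bigr)
 =\Phi_{\tau_i^n(x)}^n(x)-\Phi_{\tau_{i+j}^n(y)}^n(y)-j.
\]
The limit in Theorem~\ref{thm:phase} is continuous. With
$D^n=\Phi^n(x)-\Phi^n(y)$, it follows that
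$\theta_{s_i}d_i=D_{s_i}^n-j+o_\Pp(1)$, uniformly in $i$. Let
$\mu_n(B)=n^{-1}\#\{i:|d_i|\in B\}$. For bounded continuous $g$, a Riemann
sum argument yields
\begin{equation}\label{eq:mu}
 \int g\,d\mu_n\st\int_0^t\theta_s\,g\bigl(|D_s-j|/\theta_s\bigr)\,ds,
\end{equation}
jointly in $j$.

Call a quantity depending on $n$ and $\eta>0$ \emph{negligible} if it
tends to zero in probability when first $n\to\infty$ and then
$\eta\to0$. By \eqref{eq:mu}, $\mu_n[\eta/4,2\eta]$ is negligible. We
shall prove, for $j\in\{0,1\}$ and $0\le b<1$, that
\begin{equation}\label{eq:claim}
 \mu_n[0,n^{b-1}]-b\,\mu_n[0,\eta]\quad\text{is negligible.}
\end{equation}
With \eqref{eq:mu}, this gives
$\mu_n[0,n^{b-1}]\st b\int_0^t\theta_s\ind_{\{D_s=j\}}ds$, jointly for
$j=0,1$. By Proposition~\ref{prop:law}, $D$ stays in $[0,1]$ and is
absorbed at $\varsigma$. Consequently, with probability tending to one,
no $j\notin\{0,1\}$ gives a distance at most $n^{-a}$; by monotonicity
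in $j$ it suffices to check $j=-1,2$. For large $n$ the cases $j=0,1$
exclude each other. Adding them, with $b=2-a$, proves the theorem.

\emph{Step 2: a martingale recursion.} Negligibility is local and is
preserved by equivalent changes of measure. Stop when $\norm\gamma$
becomes small, apply Girsanov's theorem, and continue with a frozen
diffusion coefficient. We may then argue on an event where $1/\theta$
coincides on $[0,t+1]$ with a continuous martingale $\zeta$ such that
$d\langle\zeta\rangle=c_s\,ds$, with $c$ continuous and, after enlarging
$K$, $1/K\le c\le K$.

Let $2\eta<1/K$, $L=n\eta$, and $E_i=\{s_i\le t,\ |v_i|\le2L\}$. Each
grid point is known at time zero or at least $1/(Kn)$ in advance. Hence
$E_i$ and $v_i\ind_{E_i}$ are $\F_{s_i}$-measurable. On $E_i$ put
\[
 \xi_i=n\operatorname{sgn}(v_i)\bigl(\zeta_{s_i+|v_i|/n^2}-\zeta_{s_i}\bigr),
\]
which is $\F_{s_{i+1}}$-measurable. Writing $\E_i$ for conditioning on
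$\F_{s_i}$, we have on $E_i$
\begin{equation}\label{eq:mom}
 \E_i\xi_i=0,\qquad \E_i\xi_i^2=\bar c_i|v_i|,\qquad
 \E_i|\xi_i|^r\le C_r|v_i|^{r/2}\quad(r\ge2).
\end{equation}
Here $\bar c_i\in[1/K,K]$, and
$n^{-1}\E\sum_i\ind_{E_i}|\bar c_i-c_{s_i}|\to0$ by continuity of $c$.

The sampling recursion reads
$d_{i+1}-d_i=1/\theta_{\tau_i^n(x)}-1/\theta_{\tau_{i+j}^n(y)}$. By
Step~1 this tends to zero in probability, uniformly in $i$. Also
$d_1\to(x-y-j)/\theta_0\ne0$. We may thus restrict attention to the
event $\Omega_n$ on which $|v_1|\ge1$ and, for all $i$ with $s_i\le t$,
\begin{equation}\label{eq:good}
 v_{i+1}=v_i+\xi_i\ \text{ on }E_i,\qquad
 |v_{i+1}|>L\ge2\ \text{ off }E_i.
\end{equation}

Let $h=h_{n,\eta}$ be even, with $h(0)=0$ and $h'$ absolutely
continuous, and suppose that
\begin{equation}\label{eq:h}
 |h''(v)|\le\frac C{1+|v|},\qquad h'(v)=0\quad(|v|\ge L).
\end{equation}
Then $|h'(v)|\le C\log^+(L/|v|)$ and $|h|\le CL$. By \eqref{eq:good} the
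sum $n^{-1}\sum_i\ind_{E_i}(h(v_i+\xi_i)-h(v_i))$ telescopes on
$\Omega_n$, and its absolute value is at most $C\eta$. The martingale sum
$n^{-1}\sum_i\ind_{E_i}h'(v_i)\xi_i$ has second moment at most $C\eta$,
because $|v|h'(v)^2\le CL$. Distinguishing whether $2|\xi|\le1+|v|$, we
find
\[
 |\mathcal Rh(v,\xi)|\le\frac{C\xi^2}{1+|v|}+\frac{C\xi^4}{(1+|v|)^2},
 \qquad\text{so that}\quad \E_i\,\mathcal Rh(v_i,\xi_i)^2\le C.
\]
The remainders can therefore be replaced by their conditional
expectations, at a cost $O(n^{-1/2})$ in $L^2$. We have shown that
\begin{equation}\label{eq:drift}
 \frac1n\sum_i\ind_{E_i}\,\E_i\,\mathcal Rh(v_i,\xi_i)
 \quad\text{is negligible.}
\end{equation}
Its terms are bounded, so those with $L/4<|v_i|\le2L$ may be discarded.

\emph{Step 3: distances of order $n^{-2}$ or less are rare.} Fix
$0<\eps<1<A$ and take
\[
 h''(v)=\ind_{\{|v|\le2A\}}-\frac{4A}L\ind_{\{L/2\le|v|\le L\}},
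\]
which satisfies \eqref{eq:h} for large $n$, with a constant depending on
$A$. For $|v_i|\le L/4$ the negative part matters only if
$|\xi_i|\ge L/4$, and by \eqref{eq:mom} it contributes at most $C_A/L$ in
absolute value. For $\eps\le|v_i|\le A$ the positive part contributes at
least $\frac12\E_i[\xi_i^2\wedge A^2]$. By \eqref{eq:mom} and the
Paley--Zygmund inequality, this is bounded below by a positive constant.
Thus $n^{-1}\#\{i:\eps\le|v_i|\le A\}$ is negligible.

For $|v_i|<\eps$ we need a small-ball bound. Let $m$ be a continuous
martingale on $[0,1]$ with bracket density in $[1/K,K]$, and let
$\alpha=K^{-2}$. For $r>0$ put $z_u=1+r^2-u$. It\^o's formula shows that
$z_u^{-\alpha/2}\exp(-m_u^2/(2Kz_u))$ is a supermartingale. Hence
$\Pp(|m_1|\le r)\le Cr^\alpha$, whatever the value of $m_0$. After
scaling, on $E_i\cap\{v_i\ne0\}$ the conditional probability that
$|v_i+\xi_i|\le r|v_i|^{1/2}$ is at most $Cr^\alpha$. With
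$l(v)=\log^+(1/|v|)$ this gives
\[
 \E_i\,l(v_i+\xi_i)\le\tfrac12l(v_i)+C.
\]
Define $l_1=0$. Let $l_{i+1}=l(v_i+\xi_i)$ on $E_i\cap\{l(v_i)\le l_i\}$,
and $l_{i+1}=0$ otherwise. Then $\E l_{i+1}\le\frac12\E l_i+C$, so
$\E l_i\le2C$. On $\Omega_n$ we have $l_i=l(v_i)$ by induction.
Consequently
\[
 \E\bigl[\ind_{\Omega_n}\,n^{-1}\#\{i:|v_i|<\eps\}\bigr]
 \le C/\log(1/\eps).
\]
Since $\eps$ is arbitrary, $n^{-1}\#\{i:|v_i|\le A\}$ is negligible for
every $A$.

\emph{Step 4: uniformity on the logarithmic scale.} Let $g$ be Lipschitz
on $[0,1]$ with $\int_0^1g=0$. Put
\[
 u(v)=\frac{\log(1+|v|)}{\log(1+L)},\qquad
 h''(v)=\frac{g(u(v))}{1+|v|}\ind_{\{|v|\le L\}}.
\]
Then \eqref{eq:h} holds, because $g$ has mean zero. Let
$1\le|v|\le L/2$. For $|w|\le|v|/2$ we have
$|h''(v+w)-h''(v)|\le C|w|/v^2$. Therefore, for all $\xi$,
\[
 |2\mathcal Rh(v,\xi)-\xi^2h''(v)|\le C|\xi|^3v^{-2}+C\xi^6v^{-4}.
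\]
By \eqref{eq:mom},
\[
 2\E_i\,\mathcal Rh(v_i,\xi_i)=\bar c_i\,g(u(v_i))+O(|v_i|^{-1/2})
 \qquad(1\le|v_i|\le L/2).
\]
Combine this with \eqref{eq:drift} and Step~3, and let $A\to\infty$. We
find that $n^{-1}\sum_{i:|v_i|\le L}c_{s_i}\,g(u(v_i))$ is negligible.
This also holds with any smaller time in place of $t$. Approximating the
continuous process $1/c$ by step processes, we may therefore remove the
weights $c_{s_i}$. Thus, for every Lipschitz $g$,
\[
 \frac1n\sum_{i:|v_i|\le L}g(u(v_i))-\mu_n[0,\eta]\int_0^1g
 \quad\text{is negligible.}
\]
Finally, $|d_i|\le n^{b-1}$ means $|v_i|\le n^b$, and $u(n^b)\to b$.
Bounding the corresponding indicator from above and below by Lipschitz
functions of $u(v_i)$ gives \eqref{eq:claim}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Ber} N. Berestycki, Recent progress in coalescent theory,
\emph{Ensaios Matem\'aticos} 16 (2009), 1--193.

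\bibitem{BL1} J. Bertoin and J.-F. Le Gall, Stochastic flows associated
to coalescent processes, \emph{Probab. Theory Related Fields} 126
(2003), 261--288.

\bibitem{BL2} J. Bertoin and J.-F. Le Gall, Stochastic flows associated
to coalescent processes II: Stochastic differential equations,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005), 307--333.

\bibitem{DL} D. A. Dawson and Z. Li, Stochastic equations, flows and
measure-valued processes, \emph{Ann. Probab.} 40 (2012), 813--857.

\bibitem{Eri} K. B. Erickson, Strong renewal theorems with infinite
mean, \emph{Trans. Amer. Math. Soc.} 151 (1970), 263--291.

\bibitem{Fuk} M. Fukasawa, Discretization error of stochastic integrals,
\emph{Ann. Appl. Probab.} 21 (2011), 1436--1465.

\bibitem{Guo} Y. Guo, A fixed-time stable limit theorem for
non-normalized functionals on irregular time grids, arXiv:2610.09570
(2026).

\bibitem{HJY} T. Hayashi, J. Jacod and N. Yoshida, Irregular sampling
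and central limit theorems for power variations: the continuous case,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47 (2011), 1197--1218.

\bibitem{JP} J. Jacod and P. Protter, \emph{Discretization of
Processes}, Springer, 2012.

\bibitem{LRV} J. C. Lagarias, E. Rains and R. J. Vanderbei, The Kruskal
count, in \emph{The Mathematics of Preference, Choice and Order},
Springer, 2009, 371--391.

\bibitem{LR} C. Lindberg and H. Rootz\'en, Error distributions for
random grid approximations of multidimensional stochastic integrals,
\emph{Ann. Appl. Probab.} 23 (2013), 834--857.

\bibitem{NT} J. Norris and A. Turner, Weak convergence of the localized
disturbance flow to the coalescing Brownian flow, \emph{Ann. Probab.} 43
(2015), 935--970.

\bibitem{Pit} J. Pitman, Coalescents with multiple collisions,
\emph{Ann. Probab.} 27 (1999), 1870--1902.

\bibitem{Roo} H. Rootz\'en, Limit distributions for the error in
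approximations of stochastic integrals, \emph{Ann. Probab.} 8 (1980),
241--251.

\bibitem{Sch} J. Schweinsberg, A necessary and sufficient condition for
the $\Lambda$-coalescent to come down from infinity, \emph{Electron.
Comm. Probab.} 5 (2000), 1--11.

\bibitem{YW} T. Yamada and S. Watanabe, On the uniqueness of solutions
of stochastic differential equations, \emph{J. Math. Kyoto Univ.} 11
(1971), 155--167.

\bibitem{ZMA} L. Zhang, P. A. Mykland and Y. A\"it-Sahalia, A tale of
two time scales: determining integrated volatility with noisy
high-frequency data, \emph{J. Amer. Statist. Assoc.} 100 (2005),
1394--1411.
\end{thebibliography}

\end{document}
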